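# A Short Proof of the Confidence Bound for Concave-Convex Throughput Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The throughput of a dedicated connection, as a function of round trip time (RTT), can be estimated by joining two sigmoids at a transition point. Rao, Sen, Liu, Kettimuthu and Foster stated a distribution-free bound on the generalization error of this estimate. We give a short proof of their bound with the same constants. It uses one integral identity, monotonicity, and Hoeffding's inequality for a single average. For $n_T$ independent measurements with throughput in $[0,1]$, the probability that the excess error exceeds the fitting suboptimality by more than $\varepsilon$ is at most $(772/\varepsilon)e^{-\varepsilon^2n_T/512}$. The original prefactor $2048AT/\varepsilon^2$, where $A$ and $T$ bound the sigmoid parameters, follows whenever $AT\ge\varepsilon/2$. It follows for all $A$, $T$ and $\varepsilon$ under two conventions implicit in the original argument: the RTTs lie in $[-T,T]$, and the transition point belongs to one piece only. We show that the original bound can fail if either convention is dropped.

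**Keywords:** Throughput Profile · Generalization Bounds · Level Sets · Hoeffding's Inequality

## 1 Introduction

Throughput profiles of dedicated connections are often concave at small RTTs and convex at large ones, and the change of shape points to a bottleneck. Rao et al. [10] locate this change by a least-squares fit of two sigmoids, with slope parameters in $[-A,A]$ and centers in $[-T,T]$. Their main theorem [10, Theorem 1] compares the expected error $I(\hat f)$ of a fit to $n_T$ measurements with the best possible error $I(f^*)$:

$$\mathbf P\left\{I(\hat f)-I(f^*)>\varepsilon+\hat\varepsilon\right\}\le 2048\left(\frac{AT}{\varepsilon^2}\right)e^{-\varepsilon^2n_T/512}. \tag{1.1}$$

Here $\hat\varepsilon$ is the amount by which the fit misses the smallest empirical error. Their argument separates the two sigmoids, covers the parameter space of each by a grid, and invokes a uniform deviation theorem of Vapnik-Chervonenkis type [8]. It is the only argument for (1.1) that we know of. A related guarantee for a different profile estimate appears in [9].

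We prove (1.1), under the two conventions made explicit in Section 2, in three steps:

(i) an integral identity bounds the deviations of all fits at once by the deviations of two cumulative sums of the measurements;

(ii) these sums are monotone, so Hoeffding's inequality controls them with a prefactor of order $1/\varepsilon$; and

(iii) this prefactor is smaller than the one in (1.1) unless $AT<\varepsilon/2$, in which case every fit is already within $\varepsilon$ of optimal.

The conventions enter only in the last case. The proof needs no cover of the function class and cites no uniform convergence theorem.

The ingredients are classical. The identity in (i) is a form of the mixture representation of squared error due to Schervish [14] and Ehm et al. [3]. Reducing functions to intervals is the idea of Koksma's inequality [5], and reducing them to level sets underlies the theory of VC-major classes [1]. The closest use of these ideas that we know is by Rossellini et al. [12, 13], who study calibration through weighted sums over intervals. Step (ii) is a quantitative form of the usual proof of the Glivenko-Cantelli theorem [15, Theorem 19.1]. Our contribution is to combine them into a direct proof of (1.1).

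Section 2 describes the measurements and the estimates. Section 3 contains the theorem and its proof. Section 4 compares the proof with generic methods, and Section 5 concludes.

## 2 Measurements and Profile Estimates

The measurements are independent pairs $(\tau_i,\theta_i)$, $i=1,\dots,n_T$, where $\tau_i\in\mathbb R$ is an RTT and $\theta_i\in[0,1]$ is a throughput scaled by the capacity. For a bounded measurable function $h(\tau,\theta)$, write

$$\hat E h=\frac1{n_T}\sum_{i=1}^{n_T}h(\tau_i,\theta_i),\qquad Eh=\mathbf E\big[\hat Eh\big],\qquad \Delta h=Eh-\hat Eh .$$

For i.i.d. pairs, $E$ is the expectation under their common distribution. We do not require identical distributions, so repeated measurements at RTTs fixed in advance are also covered.

Let $g_{a,s}(\tau)=1/(1+e^{a(\tau-s)})$ be the flipped sigmoid, and let $A,T>0$. A *profile function* has the form

$$f(\tau)=\begin{cases}g_{a_1,s_1}(\tau),&\tau<\tau_T,\\ g_{a_2,s_2}(\tau),&\tau>\tau_T,\end{cases}\qquad |a_1|,|a_2|\le A,\quad |s_1|,|s_2|\le T,\quad \tau_T\in\mathbb R .$$

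At the transition-RTT $\tau_T$, its value may be that of either piece. We also allow the sum of the two pieces, which is what the formula in [10] gives when read literally.

Every profile function has the following shape property:

$$0\le f\le2,\quad\text{and each set }\{\tau:f(\tau)\le u\}\text{ is a union of at most two disjoint intervals.} \tag{2.1}$$

Indeed, each piece is monotone, so the part of this set on either side of $\tau_T$ is an interval, possibly empty. If the set contains $\tau_T$, then one of the pieces is at most $u$ there, and $\tau_T$ joins the interval on that side.

The two conventions mentioned above are:

- **(C1)** the RTTs lie in $[-T,T]$;
- **(C2)** $f(\tau_T)$ is the value of one piece, rather than the sum.

Both are implicit in [10]. The Lipschitz estimate there presupposes that $T$ controls the range of RTTs. The bound on the error of $f$ by the sum of the errors of its pieces presupposes that the pieces are not added at $\tau_T$.

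## 3 Confidence Probability Bounds

Let $\mathscr M$ be a fixed nonempty set of profile functions. It may consist of all of them, or of those obeying the concave-convex constraint $s_2\le\tau_T\le s_1$. The *expected* and *empirical errors* of $f\in\mathscr M$ are

$$I(f)=E\big[(f(\tau)-\theta)^2\big],\qquad \hat I(f)=\hat E\big[(f(\tau)-\theta)^2\big].$$

Let $f^*$ minimize $I$ over $\mathscr M$. Let $\hat f\in\mathscr M$ be any estimate computed from the measurements, and put $\hat\varepsilon=\hat I(\hat f)-\inf_{f\in\mathscr M}\hat I(f)$. This includes the estimate of [10], whose transition point is chosen among the measured RTTs.

The only result we quote is Hoeffding's inequality [4, Theorem 2]. If a fixed function $h$ takes values in an interval of length $b>0$, then for every $\delta>0$ each of the events $\{\Delta h>b\delta\}$ and $\{-\Delta h>b\delta\}$ has probability at most $e^{-2n_T\delta^2}$.

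**Theorem 1.** *For $n_T$ independent measurements with throughput in $[0,1]$, and for every $\varepsilon>0$,*

$$\mathbf P\left\{I(\hat f)-I(f^*)>\varepsilon+\hat\varepsilon\right\}\le\frac{772}{\varepsilon}\,e^{-\varepsilon^2n_T/512}. \tag{3.1}$$

*Under (C1) and (C2), the bound (1.1) holds for all $A,T,\varepsilon>0$. Without these conventions, it holds whenever $AT\ge\varepsilon/2$.*

*Proof.* Since $0\le I\le4$, we may assume $\varepsilon<4$. Put $\delta=\varepsilon/32$ and $p=e^{-2n_T\delta^2}=e^{-\varepsilon^2n_T/512}$. For each of the two weights $w=\theta$ and $w=1-\theta$, let

$$\hat F_w(x)=\hat E\big[w\mathbf 1\{\tau\le x\}\big],\qquad F_w(x)=E\big[w\mathbf 1\{\tau\le x\}\big],$$

and let $D=\max_w\sup_x|F_w(x)-\hat F_w(x)|$. These functions are nondecreasing, right-continuous and $[0,1]$-valued. In particular, the supremum may be taken over rational $x$.

*(i) Reduction to $D$.* For an interval $J$, the quantity $\Delta(w\mathbf 1\{\tau\in J\})$ is a difference of two values or one-sided limits of $F_w-\hat F_w$. Hence (2.1) gives $|\Delta(w\mathbf 1\{f(\tau)\le u\})|\le4D$ for all $f\in\mathscr M$ and all $u$. Integrating $2(\theta-u)$ from $u=f(\tau)$ to $u=2$, we obtain

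$$L_f:=(f(\tau)-\theta)^2-(2-\theta)^2=2\int_0^2\big[(1-u)\theta-u(1-\theta)\big]\mathbf 1\{f(\tau)\le u\}\,du .$$

The integrand is bounded, so $\Delta$ may be applied under the integral. Thus, for all $f\in\mathscr M$ at once,

$$|\Delta L_f|\le8D\int_0^2\big(|1-u|+u\big)\,du=24D .$$

Since $\hat I(\hat f)-\hat I(f^*)\le\hat\varepsilon$, it follows that

$$I(\hat f)-I(f^*)-\hat\varepsilon\le\Delta L_{\hat f}-\Delta L_{f^*}\le24D-\Delta L_{f^*}. \tag{3.2}$$

*(ii) Bounding $D$.* Let $\eta=\delta/6$. For each weight $w$ and each multiple $c$ of $\eta$ in $(0,1]$, form the following unions over rational $x$:

$$U_{w,c}=\bigcup_{x:\,F_w(x)\le c}\{\hat F_w(x)>c+\delta\},\qquad V_{w,c}=\bigcup_{x:\,F_w(x)\ge c}\{\hat F_w(x)<c-\delta\}.$$

Each event in braces has probability at most $p$ by Hoeffding's inequality. Within each union the events are nested, because $\hat F_w$ is monotone. So each union also has probability at most $p$.

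If $\hat F_w(x)>F_w(x)+\delta+\eta$ for a rational $x$, then $U_{w,c}$ occurs for the multiple $c$ of $\eta$ in $(F_w(x),F_w(x)+\eta]$. If $\hat F_w(x)<F_w(x)-\delta-\eta$, then $V_{w,c}$ occurs for the multiple in $(F_w(x)-\eta,F_w(x)]$. In both cases $c\in(0,1]$, since $F_w(x)$ and $\hat F_w(x)$ lie in $[0,1]$. There are at most $4/\eta=768/\varepsilon$ unions, so

$$\mathbf P\{D>7\delta/6\}\le768\,p/\varepsilon .$$

The fixed function $L_{f^*}$ takes values in $[-4,0]$, so $\mathbf P\{-\Delta L_{f^*}>4\delta\}\le p\le4p/\varepsilon$. Outside these two events, the right side of (3.2) is at most $28\delta+4\delta=\varepsilon$. This proves (3.1).

*(iii) The prefactor.* If $AT\ge\varepsilon/2$, then $772/\varepsilon\le2048AT/\varepsilon^2$, and (1.1) follows. Suppose that $AT<\varepsilon/2$ and that (C1) and (C2) hold. The function $1/(1+e^z)$ has slope at most $1/4$ in absolute value, and $|a(\tau-s)|\le2AT$. So every $f\in\mathscr M$ is $[0,1]$-valued and within $AT/2$ of $1/2$ on $[-T,T]$. Therefore

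$$I(\hat f)-I(f^*)\le2\sup_{|\tau|\le T}|\hat f(\tau)-f^*(\tau)|\le2AT<\varepsilon,$$

and the probability in (1.1) is zero. □

The exponent of $1/\varepsilon$ in the prefactor of (3.1) is 1, compared with 2 in (1.1). The number of parameters plays no role: steps (i) and (ii) use only that $\hat f$ satisfies (2.1) and that $f^*$ is a fixed measurable function with values in $[0,2]$. Thus (3.1) remains valid when $f^*$ and $\hat\varepsilon$ are defined through any larger class of such functions. If the infimum of $I$ is not attained, the theorem follows by applying the proof along a minimizing sequence.

When $AT\ge2$, the theorem gives (1.1) for every $\varepsilon$ without either convention, since only $\varepsilon<4$ matters. For small $AT$, neither convention can be dropped. To see this, take $\varepsilon=1/4$ and a single measurement at $\tau=1$, with $\theta=1$ with probability $1/4$ and $\theta=0$ otherwise. Let $\mathscr M$ allow all admissible parameters, and let $\hat f$ minimize $\hat I$, so that $\hat\varepsilon=0$. The minimizer can be taken with $\tau_T=1$. We have $I(f)=(f(1)-1/4)^2+3/16$, and $I(f^*)\le1/4$ because $f(1)=1/2$ is attainable. Suppose that $\theta=1$ is observed.

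- With (C2) but not (C1), take $A=3$ and let $T\to0$. Then $\hat f(1)\ge g_{-3,0}(1)>0.95$.
- With (C1) but the sum at $\tau_T$, take $T=1$ and let $A\to0$. Then $\hat f(1)=1$, a value attained with $a_1=a_2=0$.

In both cases $I(\hat f)-I(f^*)>0.4$. So the left side of (1.1) is at least $1/4$, while the right side tends to zero.

## 4 Comparison with Generic Methods

The argument in [10] has four parts: a reduction from two sigmoids to one, a cited uniform deviation theorem, Lipschitz estimates in both parameters, and a cover of the parameter rectangle. The cited theorem supplies the uniformity over the class, and its own proof needs symmetrization and an approximation argument in addition to Hoeffding's inequality [8]. The proof above uses none of these four parts, and establishes the uniformity directly.

It also avoids a gap in the first part. Let $g_1,g_2$ be the fitted pieces and $g^*$ the best single sigmoid. The reduction in [10] passes from $I(g_j)-I(g^*)<(\varepsilon+\hat\varepsilon)/2$, $j=1,2$, to $I(g_1)+I(g_2)-I(f^*)<\varepsilon+\hat\varepsilon$. Adding the two inequalities, however, gives $2I(g^*)$ in place of $I(f^*)$, and the former is in general larger. Our proof never separates the pieces, and the data-dependent transition point is merely an endpoint of an interval in (2.1).

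Other generic routes need more machinery. Covering numbers for functions of bounded variation [2] remove the parameters, but they are exponential in $1/\varepsilon$ and must still be combined with a uniform deviation theorem. For i.i.d. measurements, step (ii) could be based on the Dvoretzky-Kiefer-Wolfowitz-Massart inequality [7], which now has shorter proofs [6, 11]. That would replace a union bound by a sharper theorem than (1.1) requires, and would need a further reduction to remove the weights.

## 5 Conclusions

We proved the confidence bound of Rao et al. with its original constants, under two conventions that are needed only when $AT<\varepsilon/2$ and cannot be dropped in general. The proof rests on the fact that each sublevel set of a profile function consists of at most two intervals. It also yields the bound (3.1), which involves neither the conventions nor the parameter ranges.

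We have not optimized the constants. Like the original bound, ours concerns the expected squared error. Confidence intervals for the transition-RTT itself, proposed as a problem in [10], are not addressed here.
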